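# Relevance, Exclusion and Exogeneity Suffice in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrumental variable (IV) is defined by relevance, exclusion and exogeneity. In static and discrete-time models these conditions only bound causal effects, and point identification needs a fourth assumption such as additive confounding. We prove that no fourth assumption is needed when the treatment is a nondegenerate diffusion and the instrument is a process that can switch arbitrarily fast, such as a diffusion or a Markov chain. The confounder may have any dimension and may modify both the treatment effect and the response to the instrument. We first determine exactly which models are observationally equivalent. It follows that interventional distributions are identified whenever the instrument can move the treatment drift in every direction at almost every time. For a scalar treatment, a binary instrument is enough. When this condition fails, we give sharp bounds. Under a nonlinear version of Kalman's controllability condition, the data determine the law of the entire latent drift field, and hence all counterfactuals. We also give a consistent estimator from discretely sampled trajectories.

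## 1 Introduction

An instrument moves a treatment, is independent of the hidden confounders, and reaches the outcome only through the treatment. It is a basic fact of causal inference that these three conditions only bound the causal effect (Manski, 1990; Balke & Pearl, 1997). Point estimates rest on a fourth assumption that restricts how the confounder acts, and this assumption is often the hardest to defend.

Pennig, Mogensen & Kilbertus (2026) recently formulated the IV problem for stochastic differential equations (SDEs). They keep the fourth assumption, in the form of a confounder that is added to the outcome drift. They prove identification for Ornstein–Uhlenbeck (OU) processes under a controllability condition, and leave nonlinear identification open. Their glucose–insulin example shows what is at stake. Digestion adds glucose to the blood, but it might also change a patient's insulin sensitivity and the uptake of a dose. The hidden process would then modify both the effect and the compliance, and the usual fourth assumptions would fail.

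We show that in continuous time the fourth assumption can be dropped. In a static model, each unit meets one value of the instrument. An instrument process can alternate between values faster than anything else changes. One stretch of data then contains the responses of the same unit to several values, buried in Brownian noise of known law. This turns out to identify the joint law of the observations and the *latent* treatment drift, which is what inverse probability weighting requires.

The **contributions** of this paper are the following.

- We find a complete invariant for observational equivalence of continuous-time IV models (Theorem 2).
- We prove that relevance, exclusion and exogeneity identify the interventional distributions, without additivity, monotonicity, homogeneity or completeness (Theorem 3 and Corollary 4).
- We show that the relevance condition is itself determined by the observed law. Among models with history-dependent drifts it is also necessary, and we give sharp bounds without it (Theorem 3).
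- We identify the whole structural model under a nonlinear controllability condition. This gives nonparametric identification in the nonlinear setting of Pennig et al., and their OU condition is a special case (Theorem 5).
- We construct a consistent estimator (Theorem 6).

## 2 Static and Dynamic Instrumental Variables

**Static IV.** Newey & Powell (2003) combine additive errors with completeness, a condition that cannot be tested (Canay et al., 2013). Imbens & Newey (2009) require a first stage that is monotone in a scalar unobservable. Binary instruments identify continuous treatments when both equations are invertible in their unobservables (Torgovitsky, 2015; D'Haultfœuille & Février, 2015; Gunsilius, 2026). Monotonicity in the instrument yields effects for compliers (Imbens & Angrist, 1994). Kasy (2014) aimed at unrestricted heterogeneity, but that identification claim had to be corrected (Hoderlein et al., 2016). Even the linear triangular model with random coefficients is not identified (Hoderlein et al., 2017).

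**Discrete-time processes.** Mogensen (2023) and Thams et al. (2024) treat linear time series. Michael et al. (2024) identify marginal structural models when no hidden confounder predicts compliance, and prove a partial converse. Chen & Zhang (2023) work with bounds.

**Continuous-time processes.** Interventions in SDEs were formalized by Sokol & Hansen (2014). The closest work is Pennig et al. (2026). Garcez Vicente & Salehkaleybar (2026) use instruments in linear SDEs observed through their stationary covariance. Wendland et al. (2026) handle hidden confounding through observability of a latent state. Our formulation through a randomized trial measure follows Røysland (2011), who assumes no unmeasured confounding.

**Borrowed techniques.** Rapid switching is the chattering device of relaxed control (Warga, 1962), and weak limits of Girsanov densities go back to Beneš (1971). Our test statistic imitates lock-in detection from signal processing. Recovering latent responses by deconvolving repeated measurements is familiar from panel data (Arellano & Bonhomme, 2012). The sharpness proof enlarges a filtration by a terminal value, as in Itô (1978).

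## 3 Preliminaries

**Setup.** On a fixed interval $[0,T]$, the outcome $Y$ and the treatment $X$ solve

$$
\begin{aligned}
dY_t&=f_y(t,Y_t,X_t,U)\,dt+\sigma_y(Y_t)\,dW^y_t,\\
dX_t&=f_x(t,Y_t,X_t,Z_t,U)\,dt+\sigma_x(X_t)\,dW^x_t .
\end{aligned}\tag{1}
$$

Write $V=(Y,X)\in\mathbb R^{d_y+d_x}$ and $F=(f_y,f_x)$. The instrument $Z$ is càdlàg with values in a closed set $\mathcal Z\subset\mathbb R^{d_z}$. The confounder $U$ takes values in any Polish space; for example, it may be the whole path of a hidden process. *Exclusion* is built into (1): the instrument enters only $f_x$, and only through its current value.

A *path* is a bounded measurable map $z:[0,T]\to\mathcal Z$. A *step path* is constant on each of finitely many intervals. We assume the following throughout.

- **(A1) Regularity.** $F$ is measurable. For each $u$, it is Lipschitz in $(v,z)$ uniformly in $t$, and square integrable in $t$. The matrices $\sigma_y,\sigma_x$ are Lipschitz and everywhere invertible.
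- **(A2) Exogeneity.** The standard Brownian motion $(W^y,W^x)$ is independent of $(V_0,U,Z)$. Given $Z_0$, the process $Z$ is independent of $(V_0,U)$.
- **(A3) Support.** Given $Z_0$, for each step path $z$ there is a $C$ such that $\Pr(\|Z\|_\infty\le C,\ \|Z-z\|_{L^1}<\varepsilon)>0$ for all $\varepsilon>0$.

Condition (A3) holds for irreducible finite-state Markov chains, and for nondegenerate Lipschitz diffusions on $\mathbb R^{d_z}$ (Appendix A). Thus (1) contains the stationary model of Pennig et al. whenever its observed components have nondegenerate noise. There, the outcome drift is $f_y(Y_t,X_t)+U_t$.

**Data.** We observe the law of $(Y,X,Z)$ on $[0,T]$. Since $\sigma\sigma^\top$ can be read from the quadratic variation, we regard the diffusion coefficients as known. Outside Section 7 we argue conditionally on $Z_0$ and treat it as a constant. Identified conditional laws can afterwards be averaged over $Z_0$.

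**Objective.** For a treatment path $x\in L^2([0,T];\mathbb R^{d_x})$, let $Y^x$ solve the first equation of (1) with $X$ replaced by $x$. We want the law of $Y^x$.

**Weak formulation.** Let $Q$ be the law of the system in which $f_x$ is replaced by zero. Under $Q$ the treatment moves by independent noise alone, so $Q$ describes a randomized trial. Put

$$
B_t=\int_0^t\sigma_x(X_s)^{-1}dX_s,\qquad O=(V,B),\qquad b_t(\zeta)=\sigma_x(X_t)^{-1}f_x(t,V_t,\zeta,U).\tag{2}
$$

The main theorem uses only the following structure.

**Definition.** A *model* is a filtered probability space $(\Omega,\mathcal F_T,(\mathcal F_t),Q)$ satisfying the usual conditions, together with:

- an observation $O$, with values in a Polish space, that includes the path of a $d$-dimensional $(\mathcal F_t)$-Brownian motion $B$;
- progressive fields $b_t(\zeta)\in\mathbb R^d$ and $g_t(\zeta)\in\mathbb R^q$, continuous in $\zeta\in\mathcal Z$, with $\int_0^T\sup_{|\zeta|\le C}(|b_t(\zeta)|^2+|g_t(\zeta)|^2)\,dt<\infty$ a.s. for all $C$.

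For a path $z$, write $b^z_t=b_t(z_t)$ and $g^z_t=g_t(z_t)$. A *schedule* $\theta$ is a step function of time whose values are finitely supported probability measures on $\mathcal Z$. Write $b^\theta_t=\int b_t(\zeta)\,\theta_t(d\zeta)$. For every schedule, and likewise for every path, we require that

$$
L^\theta=\exp\Big(\int_0^T b^\theta\cdot dB-\tfrac12\int_0^T|b^\theta|^2dt\Big)
$$

has $Q$-mean one, and we set $P^\theta=L^\theta Q$. Two models are *equivalent* if, for every step path $z$, the pair $(O,g^z)$ has the same law under $P^z$ in both.

The field $g$ is an optional extra measurement. It is zero except in the proof of Theorem 5. Models are more general than (1). Drifts may depend on the history of $(Y,X)$, hidden states may respond to the treatment, and the outcome may be discrete.

**Lemma 1.**

1. *Each system (1) defines a model through (2). Under $P^z$, the pair $(V,U)$ has the law of the system driven by the path $z$.*
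2. *In that model, $V_t$ has a Lebesgue density under $Q$, given $(V_0,U)$, for each $t>0$.*
3. *In any model, the law of $(O,g^z)$ under $P^z$ is weakly continuous along uniformly bounded, $L^1$-convergent sequences of paths. In particular, equivalent models agree at every path.*
4. *Two systems (1) with the same observed law define equivalent models.*

The proof is standard and is given in Appendix A.

**Relation to discrete time.** The results below fail in discrete time. Appendix B shows this for one Euler step of any length, even with an additive first stage and Gaussian noise of known variance.

## 4 What an Instrument Process Reveals

Let

$$
\mathcal R_t=\operatorname{span}\{b_t(\zeta)-b_t(\zeta'):\zeta,\zeta'\in\mathcal Z\}
$$

be the random space of directions in which the instrument can move the drift at time $t$. Let $\Pi_t$ be the orthogonal projection onto it. Fix any sequence $\zeta_0,\zeta_1,\dots$ that is dense in $\mathcal Z$, allowing repetitions. A superscript $j$ refers to the constant path at $\zeta_j$. Define

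$$
\mathcal I=\big(O,\ (g^j)_{j\ge0},\ (\Pi b^j)_{j\ge0}\big),
$$

where each $g^j$ and $\Pi b^j$ is viewed as a random element of $L^2[0,T]$. The process $\Pi$ is a function of $\mathcal I$, because the differences $\Pi_tb^j_t-\Pi_tb^0_t$ span $\mathcal R_t$.

**Theorem 2 (Observational equivalence).** *Two models are equivalent if and only if $\mathcal I$ has the same law under $P^0$ in both. In that case, the same holds under $P^z$ for every step path $z$ with values in $\{\zeta_j\}$.*

So the data determine the joint law of the observations and of the part of the latent drift that the instrument can move, and they determine nothing else.

*Proof.* Call a random element *shared under* $P^\theta$ if its law under $P^\theta$ is the same in both models. We will use the following fact.

> **(S)** If a shared element $H$ contains $B$ and a progressive process $h$ with paths in $L^2[0,T]$, then $(H,\int_0^\cdot h\cdot dB)$ is shared.

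To see this, replace $h$ on each dyadic interval by its average over the preceding one. These approximations converge to $h$ in $L^2[0,T]$. Their integrals are fixed measurable functions of $(h,B)$, and converge uniformly in probability to $\int h\cdot dB$.

Suppose the models are equivalent. Fix $m\ge1$ and put

$$
\Gamma_t=(b^1_t-b^0_t,\dots,b^m_t-b^0_t)\in\mathbb R^{d\times m},\qquad H=(O,g^0,\dots,g^m,\Gamma).
$$

Call a schedule *interior* if it is given by strictly positive step weights $\theta_0(t),\dots,\theta_m(t)$ on $\zeta_0,\dots,\zeta_m$.

**Step 1: $H$ is shared under every interior schedule $\theta$.** Cut each interval on which $\theta$ is constant into $N$ equal cells. Divide each cell into consecutive pieces of relative lengths $\theta_0,\dots,\theta_m$. Let $\chi^N_j$ be the indicator of the union of the $j$-th pieces, and let the step path $z^N$ equal $\zeta_j$ there. Then

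$$
\int_0^T(\chi_j^N-\theta_j)\psi\,dt\to0\qquad\text{for every }\psi\in L^1[0,T].\tag{3}
$$

This is clear for continuous $\psi$, and follows in general by density.

Take step functions $a_j:[0,T]\to\mathbb R^d$ and $a'_j:[0,T]\to\mathbb R^q$, for $0\le j\le m$, with $\sum_ja_j=0$. Set

$$
c_N=\sum_j\chi^N_ja_j/\theta_j,\qquad c'_N=\sum_j\chi^N_ja'_j/\theta_j .
$$

For bounded measurable $\varphi$, consider

$$
\Phi_N=\varphi(O)\exp\Big(i\int c_N\cdot dB+\tfrac12\int|c_N|^2dt+i\int c'_N\cdot g^{z^N}dt\Big).
$$

This is a function of $(O,g^{z^N})$, bounded uniformly in $N$. Its mean under $P^{z^N}$ is therefore the same in both models. We claim that

$$
\mathbb E^{z^N}[\Phi_N]\to\mathbb E^\theta\big[\varphi(O)e^{i\Psi}\big],\qquad
\Psi=\sum_{j=0}^m\int\big(a_j\cdot b^j+a_j'\cdot g^j\big)\,dt.\tag{4}
$$

We have $\sum_ja_j\cdot b^j=\sum_{j\ge1}a_j\cdot(b^j-b^0)$, and $a_1,\dots,a_m$ are arbitrary. Since step functions are dense in $L^2$, the limits in (4) determine the law of $H$. So it suffices to prove (4).

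Under $P^\theta$, the process $W=B-\int b^\theta dt$ is a Brownian motion. With the dot product extended bilinearly to $\mathbb C^d$, put

$$
u_N=b^{z^N}-b^\theta+ic_N,\qquad D^N_t=\exp\Big(\int_0^tu_N\cdot dW-\tfrac12\int_0^tu_N\cdot u_N\,ds\Big).
$$

Expanding the square gives

$$
\Phi_N\frac{L^{z^N}}{L^\theta}=\varphi(O)\,e^{i\Psi_N}D^N_T,\qquad
\Psi_N=\int\big(c_N\cdot b^{z^N}+c'_N\cdot g^{z^N}\big)dt .\tag{5}
$$

By (3), almost surely $\Psi_N\to\Psi$ and $u_N\to0$ weakly in $L^2[0,T]$. The second statement uses $\sum_ja_j=0$.

Let $\tau=T\wedge\inf\{t:\int_0^t\sum_{j\le m}|b^j|^2ds\ge k\}$ and $G_k=\{\tau=T\}$. For fixed $k$, the integrals $\int_0^\tau|u_N|^2dt$ are bounded by a constant independent of $N$. Hence the martingales $D^N_{\cdot\wedge\tau}$ are bounded in $L^2(P^\theta)$, uniformly in $N$.

Let $\xi$ be a bounded random variable. Let $\mu$ be the integrand of $W$ in the Kunita–Watanabe decomposition of $\mathbb E^\theta[\xi\mid\mathcal F_t]$, so that $\mathbb E^\theta\int|\mu|^2dt<\infty$. The product rule and the martingale property give

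$$
\mathbb E^\theta[D^N_\tau\xi]-\mathbb E^\theta[\xi]
=\mathbb E^\theta\int_0^\tau D^N_t\,u_N\cdot\mu\,dt
=\mathbb E^\theta\Big[D^N_\tau\int_0^\tau u_N\cdot\mu\,dt\Big].
$$

The last time integral tends to zero almost surely, and is dominated by a constant times $\|\mu\|_{L^2[0,T]}$. It thus tends to zero in $L^2(P^\theta)$, and the right side vanishes in the limit by Cauchy–Schwarz.

Take $\xi=1_{G_k}\varphi(O)e^{i\Psi}$. Since $e^{i\Psi_N}\to e^{i\Psi}$ in $L^2(P^\theta)$, identity (5) yields

$$
\mathbb E^{z^N}[\Phi_N;G_k]\to\mathbb E^\theta[\varphi(O)e^{i\Psi};G_k].
$$

The special case $\varphi=1$, $a_j=0$, $a'_j=0$ shows that $P^{z^N}(G_k^c)\to P^\theta(G_k^c)$. This limit tends to zero as $k\to\infty$. Since $\Phi_N$ is uniformly bounded, (4) follows.

**Step 2: $(H,\Gamma^\top b^0)$ is shared under $P^0$.** Let $\bar\theta$ have constant weights $1/(m+1)$, and put

$$
M_t=\int_0^t\Gamma^\top(dB-b^{\bar\theta}ds).
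$$

For a schedule $\theta$ on $\zeta_0,\dots,\zeta_m$, let $\eta=(\theta_j-\bar\theta_j)_{j=1}^m$. Then $b^\theta-b^{\bar\theta}=\Gamma\eta$, so

$$
L^\theta/L^{\bar\theta}=\exp\Big(\int\eta\cdot dM-\tfrac12\int|\Gamma\eta|^2dt\Big).\tag{6}
$$

Every step function $\eta$ with small enough sup norm comes from an interior schedule. Let $\psi(H)\ge0$ be bounded and vanish when $\|\Gamma\|_{L^2}>k$. By (6),

$$
\mathbb E^{\bar\theta}\Big[\psi(H)\,e^{\int\eta\cdot dM}\Big]=\mathbb E^{\theta}\Big[\psi(H)\,e^{\frac12\int|\Gamma\eta|^2dt}\Big]<\infty .
$$

By Step 1, the right side is the same in both models. For a fixed partition of $[0,T]$, the left side is the Laplace transform of the increments of $M$ under the finite measure $\psi(H)P^{\bar\theta}$. A Laplace transform that is finite near the origin determines its measure. Varying the partition, $\psi$ and $k$, we find that $(H,M)$ is shared under $P^{\bar\theta}$.

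Moreover,

$$
\int_0^t\Gamma^\top b^0\,ds=\int_0^t\Gamma^\top dB-M_t-\frac1{m+1}\int_0^t\Gamma^\top\Gamma\mathbf 1\,ds .
$$

By (S), the triple $(H,M,\Gamma^\top b^0)$ is shared under $P^{\bar\theta}$. By (6), $dP^0/dP^{\bar\theta}$ is a fixed function of $(H,M)$. So the triple is also shared under $P^0$.

**Step 3: conclusion.** With $\dagger$ denoting the pseudoinverse, $(\Gamma_t^\top)^\dagger\Gamma_t^\top b^0_t$ is the projection of $b_t^0$ onto the range of $\Gamma_t$. As $m\to\infty$, these ranges increase to $\mathcal R_t$, and the projections converge to $\Pi_tb_t^0$. Also $\Pi b^j=\Pi b^0+(b^j-b^0)$. Hence $\mathcal I$ is shared under $P^0$.

Conversely, suppose $\mathcal I$ is shared under $P^0$. Let $z$ be a step path with values in $\{\zeta_j\}$, and put $h=b^z-b^0=\Pi b^z-\Pi b^0$. Then

$$
L^z/L^0=\exp\Big(\int h\cdot dB-\int h\cdot\Pi b^0\,dt-\tfrac12\int|h|^2dt\Big).
$$

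By (S), $\mathcal I$ is shared under $P^z$, and so is $(O,g^z)$. Lemma 1(3) extends the last statement to all step paths. ∎

## 5 The Directly Driven Case: No Fourth Assumption

**Identification.** Define the event that a unit always responds to the instrument, and its probability in the trial:

$$
E=\{\mathcal R_t=\mathbb R^d\text{ for a.e. }t\},\qquad p=Q(E).
$$

**Theorem 3 (Identification and sharp bounds).**

*(a) The measure $Q(\{O\in\cdot\}\cap E)$ is the same in all equivalent models. In particular, $p$ is identified. If $p=1$, the trial law of $O$ is identified.*

*(b) Suppose the model comes from (1), and let $\varphi$ be bounded and continuous. Over all equivalent models, the infimum and supremum of the trial mean of $\varphi(Y_T)$ are*

$$
\mathbb E_Q[\varphi(Y_T);E]+(1-p)\inf\varphi
\qquad\text{and}\qquad
\mathbb E_Q[\varphi(Y_T);E]+(1-p)\sup\varphi .
$$

*Hence the trial law is identified among all models if and only if $p=1$.*

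*Proof of (a).* On $E$ we have $\Pi b^0=b^0$ for almost all $t$, so their stochastic integrals agree almost surely on $E$. Since $dQ/dP^0=1/L^0$,

$$
Q(\{O\in A\}\cap E)=\mathbb E^0\Big[1_A(O)\,1_E\exp\Big(-\int\Pi b^0\cdot dB+\tfrac12\int|\Pi b^0|^2dt\Big)\Big].\tag{7}
$$

The event $E$ is determined by $\mathcal I$. By Theorem 2 and (S), the right side is the same in equivalent models. ∎

Formula (7) is inverse probability weighting with a weight that is never observed, but whose joint law with the data is identified.

*Proof sketch of (b).* The bounds follow from (a). To approach them, we add a hidden variable that almost perfectly predicts the treatment noise in a direction the instrument cannot move. It can then detect an intervention and redirect the outcome, while leaving the observed law unchanged. Appendix C gives the construction.

For the system (1), the condition $p=1$ follows from a plain form of relevance.

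> **(R) Relevance.** For almost every $(t,v,u)$, the set $\{f_x(t,v,\zeta,u):\zeta\in\mathcal Z\}$ lies in no affine hyperplane of $\mathbb R^{d_x}$.

Here and below, "almost every" refers to Lebesgue measure for time and state, and to the law of $U$ for $u$.

**Corollary 4.** *Suppose a system (1) satisfies (R). Then every system (1) with the same observed law gives $Y^x$ the same law, for every treatment path $x$. The second system is not assumed to satisfy (R).*

*Proof.* Condition (R), Lemma 1(2) and Fubini's theorem give $p=1$. By Lemma 1(4) and Theorem 3(a), both systems have the same trial law.

Under $Q$, given $X_0=x_0$, the process $X$ is independent of $(Y_0,U,W^y)$. So the law of $Y^x$ given $X_0=x_0$ is a version of the law of $Y$ given $(X_0,X)=(x_0,x)$. By Gronwall's inequality, this version is weakly continuous in $x\in L^2$. Given $X_0$, the law of $X$ has full support in $L^2$ (Appendix A). For almost every $x_0$, the two versions therefore agree at every $x$. Now integrate over $x_0$. ∎

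**Interpretation.** For a scalar treatment, (R) says only that $f_x$ is almost everywhere nonconstant in the instrument. The instrument may be binary. Its effect may be arbitrarily small, and may change size and sign with the confounder.

One scalar instrument can also satisfy (R) in any dimension. It suffices that, for almost every $(t,v,u)$, the determinant $\det(\partial_\zeta f_x,\dots,\partial_\zeta^{d_x}f_x)$ is nonzero at some $\zeta$. If the drift is an analytic function of $(V_t,Z_t,U_t)$ and $U_t$ has a density, it is enough to check this at a single point.

Dynamic treatment rules are covered as well. Replacing $f_x$ by $\sigma_x\kappa_t$, for a bounded rule $\kappa$ adapted to $(Y,X)$, multiplies the trial law by a known Girsanov density.

## 6 The Indirectly Driven Case: Nonlinear Controllability

Condition (R) fails if the instrument reaches some coordinates only through others. Theorem 3(b) then rules out identification against history-dependent alternatives. In (1), however, the drift depends on the observed state only through its current value. A coordinate that has been randomized by (7) is therefore a valid instrument for the remaining ones, and Theorem 2 can be applied again.

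**Identification.** Suppose that in some linear coordinates $V=(V^1,\dots,V^K)$, with $V^k\in\mathbb R^{d_k}$, the system reads

$$
dV^k_t=F^k(t,V_t,Z_t,U)\,dt+\sigma_k(V^k_t)\,dW^k_t ,
$$

with independent Brownian motions $W^k$. For given $k$, split $v=(r,w)$ with $r=v^{<k}$ and $w=v^{\ge k}$.

> **(C) Controllability.** For each $k$ and almost every $(t,w,u)$, the subspace $\mathbb R^{d_k}\times\{0\}$ is contained in
> $$\operatorname{span}\big\{F^{\ge k}(t,r,w,\zeta,u)-F^{\ge k}(t,r',w,\zeta',u):r,r',\zeta,\zeta'\big\}.$$

**Theorem 5 (Identification of the structural model).** *Suppose a system (1) satisfies (C). Then every system (1) with the same observed law has the same joint law of $V_0$ and the random field*

$$
(v,\zeta)\mapsto F(\cdot,v,\zeta,U)\in L^2[0,T].
$$

The confounder acts only through this field. The theorem therefore identifies all interventional laws. It also identifies joint counterfactual laws, such as that of the individual effect $Y^x_T-Y_T^{x'}$.

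*Proof sketch.* At stage $k$, we use $(V^{<k},Z)$ as the instrument and carry the drifts already identified as the measurement $g$. Theorem 2 identifies the drift of block $k$. Reweighting removes that drift, after which $V^k$ joins the instrument. Appendix D gives the details.

**The nonlinear additive model.** Take $V^1=X$ and $V^2=Y$. Then (C) consists of (R) and the requirement that $x\mapsto f_y(t,y,x,u)$ is not confined to an affine hyperplane, for almost every $(t,y,u)$. In the model of Pennig et al., the outcome field is $f_y(y,x)+U_t$ with $\mathbb EU_t=0$. Its mean is their target $f_y$, which is thus identified nonparametrically. For scalar $X$ and $Y$, we need only that $f_x$ varies with $z$ and $f_y$ varies with $x$, for almost all values of the other arguments.

**The linear case.** Let $F=Av+G\zeta+h(t,U)$, with constant diffusion and $\mathcal Z=\mathbb R^{d_z}$. Change coordinates so that the diffusion matrix is the identity. Put $R_0=\{0\}$ and $R_k=\operatorname{range}(G,AG,\dots,A^{k-1}G)$, and take the orthogonal complement of $R_{k-1}$ in $R_k$ as block $k$. Since $R_k=\operatorname{range}G+AR_{k-1}$, condition (C) holds when these blocks exhaust the state space. This is the Kalman rank condition in Proposition 2 of Pennig et al. Here it gives identification against nonlinear and nonadditive alternatives, without Gaussianity or stationarity.

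**Cascades.** Let all blocks be scalar, and write $v^0=\zeta$. Suppose $F^k$ depends only on $(t,v^{k-1},\dots,v^K,u)$, and is nonconstant in $v^{k-1}$ for almost all values of the other arguments. Then (C) holds. One binary instrument thus identifies a nonlinear cascade of any length, with arbitrary feedback and with confounding at every node.

## 7 Estimation

We use the minimum distance method (Wolfowitz, 1957). Let the instrument be a nondegenerate Lipschitz diffusion or an irreducible finite Markov chain, with known transition law.

Let $\mathbb F$ be the space of continuous fields $F(t,v,\zeta)$ that are $C$-Lipschitz in $(v,\zeta)$ and whose outcome component does not depend on $\zeta$. Give it the topology of locally uniform convergence. Each law $\mu$ of a triple $(V_0,Z_0,F)$ with $F\in\mathbb F$ defines a system (1), with $U=F$. Let $P_\mu$ be the resulting law of $(V,Z_0,Z)$ on $C[0,T]\times\mathcal Z\times L^2[0,T]$.

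Fix a weakly compact set $\mathcal C$ of such laws. By the Arzelà–Ascoli and Prokhorov theorems, one example is defined by

$$
\mathbb E\Big[|V_0|+|Z_0|+\sup_{v,\zeta}\frac{\|F(\cdot,v,\zeta)\|_{C^{1/4}[0,T]}}{1+|v|+|\zeta|}\Big]\le C .
$$

For large $C$, this class contains any given system of Pennig et al. with nondegenerate observed noise.

We record $n$ independent trajectories on grids of $[0,T]$ that may be irregular and whose mesh tends to zero as $n\to\infty$. Interpolate $V$ linearly and $Z$ by steps, and let $\widehat P_n$ be the empirical law. Choose $\widehat\mu_n\in\mathcal C$ to minimize the bounded Lipschitz distance between $P_\mu$ and $\widehat P_n$, up to $1/n$.

**Theorem 6 (Consistency).** *Suppose the true law $\mu$ lies in $\mathcal C$. Under (R), almost surely, the law of $Y^x$ under $\widehat\mu_n$ converges weakly to the true one for every $x$. Under (C), $\widehat\mu_n\to\mu$ weakly, almost surely.*

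The proof is in Appendix E.

## 8 Conclusion

For a diffusion driven by an instrument process, the three defining IV conditions identify causal effects under arbitrary hidden heterogeneity. The data determine exactly the part of the latent drift that the instrument can move. This yields point identification under relevance and sharp bounds without it. Under controllability, it yields the whole structural model.

The argument needs nondegenerate treatment noise, full independence of the instrument rather than only a moment restriction, and an instrument that acts through its current value. It also draws on rapidly switching instrument paths, which are rare. We prove no convergence rates, and they may be slow. Rates remain open, as does an exact criterion within the class (1), where we have shown only that (C) is sufficient.

## A Extended Setup and Proof of Lemma 1

We use two classical facts about a time-homogeneous diffusion with Lipschitz coefficients and an everywhere invertible diffusion matrix, started at a point.

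- Its support in the uniform topology consists of all continuous paths from that point (Stroock & Varadhan, 1972). This gives (A3), and full support in $L^2[0,T]$.
- Its value at each $t>0$ has a Lebesgue density (the Bouleau–Hirsch theorem; Nualart, 2006, Theorem 2.3.1).

**Part 1.** Use the augmented filtration generated by $(V_0,U)$ and the Brownian motions $(W^y,B)$ of the trial. Condition on $(V_0,U)$, and fix a schedule or path $\theta$. The system with the $\theta$-averaged drift is Lipschitz, so it has a unique nonexplosive solution. Call its law $P'$.

The integral $\int_0^T|b^\theta|^2dt$ is finite along every continuous trajectory. Let $\tau_k$ be the time at which the running integral reaches $k$. Girsanov's theorem up to $\tau_k$, together with uniqueness, gives

$$
\mathbb E_Q[L^\theta\psi(V);\tau_k>T]=\mathbb E_{P'}[\psi(V);\tau_k>T]
$$

for all measurable $\psi\ge0$. Letting $k\to\infty$ shows that $L^\theta$ has mean one and that $V$ has law $P'$ under $P^\theta$.

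**Part 2.** By the same argument, the conditional law of $V$ under $Q$ is equivalent to that of the system with both drifts removed. The latter has marginal densities.

**Part 3.** Let $z^n\to z$ in $L^1$, uniformly boundedly. By dominated convergence, $b^{z^n}\to b^z$ and $g^{z^n}\to g^z$ in $L^2[0,T]$, almost surely. So $L^{z^n}\to L^z$ in probability, and in $L^1(Q)$ by Scheffé's lemma. This gives weak convergence. Every path is a limit of this kind of step paths.

**Part 4.** The process $B$ is a limit in probability of Riemann sums in $X$. So both systems give $(O,Z)$ the same law. By (A2) and Part 1, the laws of $O$ under $P^z$ agree for almost every $z$ under the law of $Z$. By (A3), every step path is a uniformly bounded $L^1$-limit of such paths. Now apply Part 3. ∎

## B Failure in Discrete Time

Fix $\Delta>0$. Let $Z\in\{0,1\}$, let $U$ be uniform on $\{0,1,2\}$, and let $\epsilon$ be standard normal, all independent. Put $X=(Z+U)\Delta+\sqrt\Delta\,\epsilon$. Define $c_0,c_1,c_2$ by $\sum_uc_us^u=(s-1)(s-e^{-\Delta})$. For small $\lambda$, generate a binary outcome from $(X,U)$ with

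$$
\Pr(Y=1\mid X=x,U=u)=\tfrac12+\lambda c_u\,e^{-x^2-xu+u^2\Delta/2}.
$$

Write $\phi_v$ for the $N(0,v)$ density. The density of $X$ given $(Z,U)=(z,u)$ is $\phi_\Delta(x-z\Delta)\,e^{xu-zu\Delta-u^2\Delta/2}$. In the observed law, the term in $\lambda$ is thus proportional to $\sum_uc_ue^{-zu\Delta}$, which vanishes for $z=0$ and $z=1$.

The observed law is therefore free of $\lambda$. The interventional probability is not, since it equals $\frac12+\frac\lambda3e^{-x^2}\sum_uc_ue^{-xu+u^2\Delta/2}$.

## C Proof of Theorem 3(b)

The bounds hold by part (a). We show that the upper bound is approached; for the lower bound, replace $\varphi$ by $-\varphi$. Assume $p<1$ and fix $\varepsilon>0$.

### C.1 Step 1: noise that the instrument cannot move

Let $A_t=\int_0^t1\{\mathcal R_s\ne\mathbb R^d\}\,ds$, so that $E^c=\{A_T>0\}$. Choose $t_0<T$ and $\delta>0$ such that the event $G=\{A_{t_0}\ge\delta\}\subset E^c$ satisfies $Q(E^c\setminus G)\le\varepsilon$.

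When $t\le t_0$, $A_t<\delta$ and $\mathcal R_t\ne\mathbb R^d$, let $e_t$ be the first nonzero column of $I-\Pi_t$, scaled to unit length. Otherwise let $e_t=0$. Then $e_t\cdot b_t(\zeta)$ does not depend on $\zeta$. Define

$$
N_t=\int_0^te\cdot(dB-b^0ds).
$$

This process is constant after $t_0$. Its quadratic variation satisfies $\langle N\rangle_T\le\delta$, with equality on $G$.

### C.2 Step 2: steering the outcome

Choose $y^*$ with $\varphi(y^*)>\sup\varphi-\varepsilon$, and put

$$
\kappa_t=1_G1_{\{t>t_0\}}\,\sigma_y(Y_t)^{-1}\big(\lambda(y^*-Y_t)-f_y(t,V_t,U)\big).
$$

The stochastic exponential $D^\infty$ of $\int\kappa\cdot dW^y$ is a $Q$-martingale, by the argument for Lemma 1(1). Under $D^\infty_TQ$, on $G$ and after $t_0$, the drift of $Y$ is $\lambda(y^*-Y)$. Apply Itô's formula to $|Y-y^*|^2$, conditionally on $\mathcal F_{t_0}$, and use the linear growth of $\sigma_y$. This shows that, on $G$, the law of $Y_T$ concentrates at $y^*$ as $\lambda\to\infty$.

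Let $D$ be $D^\infty$ stopped on reaching a level $K>1$. By Scheffé's lemma, $D_T\to D_T^\infty$ in $L^1$ as $K\to\infty$. Off $G$ we have $D=1$. Taking first $\lambda$ and then $K$ large, we obtain $0<D\le K$ and

$$
\mathbb E_Q[D_T\varphi(Y_T)]\ge\mathbb E_Q[\varphi(Y_T);E]+(1-p)\sup\varphi-(3+2\|\varphi\|_\infty)\varepsilon.\tag{8}
$$

Put $\pi=1/(2K)$ and $D'=(1-\pi D)/(1-\pi)$. Then $D'$ is a bounded positive martingale, and $\pi D+(1-\pi)D'=1$.

### C.3 Step 3: an equivalent model

For $\eta>0$, let $v_t=\delta+\eta-\langle N\rangle_t\ge\eta$. Adjoin an independent hidden variable $\xi\sim N(0,v_0)$ to $\mathcal F_0$, and call the product measure $Q'$. Choose $r$ so that a standard normal variable exceeds $r$ in absolute value with probability $\pi$. Set

$$
J=\{|\xi-N_T|>r\sqrt{v_T}\},\qquad
\widetilde Q=(1_JD_T+1_{J^c}D'_T)\,Q',\qquad
\widetilde b_t(\zeta)=b_t(\zeta)+e_t\,\frac{\xi-N_t}{v_t}.
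$$

The event $J$ is known at time $t_0$, and $D=D'=1$ until then. So the density process of $\widetilde Q$ is one plus a stochastic integral against $W^y$. Hence $B$ remains a Brownian motion under $\widetilde Q$.

For every schedule or path $\theta$, Itô's formula gives

$$
\frac{\widetilde L^\theta}{L^\theta}
=\exp\Big(\int\frac{\xi-N}{v}\,dN-\frac12\int\frac{(\xi-N)^2}{v^2}\,d\langle N\rangle\Big)
=\frac{\phi_{v_T}(\xi-N_T)}{\phi_{v_0}(\xi)}.
$$

Integrating out $\xi$, the restriction of $\widetilde L^\theta\widetilde Q$ to the original space has $Q$-density

$$
L^\theta\int(1_JD_T+1_{J^c}D_T')\,\phi_{v_T}(\xi-N_T)\,d\xi=L^\theta\big(\pi D_T+(1-\pi)D_T'\big)=L^\theta .
$$

So $(\widetilde Q,\widetilde b)$ is a model, and it is equivalent to the original one. It has the form (1), with confounder $(U,\xi)$ and with drifts that depend on the history of $V$. The instrument still enters only the treatment drift, through its current value.

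On $G$ we have $v_T=\eta$. Under $Q'$, the variable $\xi$ is independent of the original space, so

$$
Q'(G\cap J^c)\le\frac{2r\sqrt\eta}{\sqrt{2\pi_0\delta}},
$$

where $\pi_0$ denotes the circle constant. Off $G$ we have $D=D'=1$. Therefore $\mathbb E_{\widetilde Q}[\varphi(Y_T)]\to\mathbb E_Q[D_T\varphi(Y_T)]$ as $\eta\to0$. Since $\varepsilon$ in (8) is arbitrary, the upper bound is sharp. ∎

## D Proof of Theorem 5

Both systems give $V_0$ the same law. We condition on $V_0=v_0$. For almost every $v_0$, this preserves (A1)–(A3), condition (C), and equality of the observed laws.

### D.1 Step 1: a sequence of models

For $1\le k\le K$, each system defines a model $\mathcal M_k$ whose instrument values are pairs $(r,\zeta)$, with $r=v^{<k}$. Under its trial measure, $dV^l=\sigma_l(V^l)\,dB^l$ for $l\ge k$, where $B=(B^k,\dots,B^K)$ is independent of $U$. The observation is $O=(V^{\ge k},B)$, and

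$$
b_t(r,\zeta)=\big(\sigma_l(V^l_t)^{-1}F^l(t,r,V_t^{\ge k},\zeta,U)\big)_{l\ge k},\qquad
g_t(r,\zeta)=F^{<k}(t,r,V^{\ge k}_t,\zeta,U).
$$

This is a model by Lemma 1(1), applied with no outcome component. Let $\mathcal M_{K+1}$ have $g_t(v,\zeta)=F(t,v,\zeta,U)$, with $b=0$ and an independent dummy Brownian motion.

We prove by induction that the two versions of $\mathcal M_k$ are equivalent. For $k=1$, this is Lemma 1(4).

### D.2 Step 2: identifying the drift of block $k$

Assume equivalence at some $k\le K$. Fix a step path $s=(r,z)$, and include its values in the dense sequence of Theorem 2.

In the first system, (C) and Lemma 1(2) give $\mathbb R^{d_k}\times\{0\}\subset\mathcal R_t$ for almost all $t$, almost surely. Here we use that the block-diagonal diffusion matrix preserves this subspace. The inclusion is an event determined by $\mathcal I$, so by Theorem 2 it also holds in the second system.

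In both systems, the first $d_k$ coordinates $\beta$ of $b^s$ therefore equal those of $\Pi b^s$. By Theorem 2, $(O,g^s,\beta)$ is shared under $P^s$.

### D.3 Step 3: turning block $k$ into an instrument

By (S), the same triple is shared under

$$
P^*=\exp\Big(-\int\beta\cdot dB^k+\tfrac12\int|\beta|^2dt\Big)P^s .
$$

This factor cancels block $k$ of $L^s$. By Lemma 1(1), $P^*$ is the law of the system driven by $s$ with $F^k$ replaced by zero. Under $P^*$, the process $V^k$ is thus a driftless diffusion, independent of $U$ and of the noise driving $V^{>k}$.

The pair $(g^s,\sigma_k(V^k)\beta)$ is $F^{\le k}$ evaluated along the trajectory. Hence, conditionally on the path $V^k=\rho$, the law of

$$
\big(V^{>k},\ B^{>k},\ g^s,\ \sigma_k(V^k)\beta\big)
$$

is the observed law of $\mathcal M_{k+1}$ at the instrument path $(r,\rho,z)$. For $k=K$, we ignore the dummy Brownian motion.

These laws therefore agree in the two systems for almost every $\rho$. The law of $V^k$ has the support property (A3). By Lemma 1(3), the laws agree for every step path $\rho$. Since $s$ was arbitrary, the two versions of $\mathcal M_{k+1}$ are equivalent.

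Finally, apply Theorem 2 to $\mathcal M_{K+1}$. It gives the same joint law of $F(\cdot,v,\zeta,U)$ over a countable dense set of $(v,\zeta)$. Continuity extends this to all $(v,\zeta)$. Integrating over $v_0$ completes the proof. ∎

## E Proof of Theorem 6

**Continuity.** Let $(v_0^n,F^n,z^n)\to(v_0,F,z)$ in $\mathbb R^{d_y+d_x}\times\mathbb F\times L^2$. Drive the corresponding solutions $V^n$ and $V$ by the same Brownian motion. The common Lipschitz constant, Doob's inequality and Gronwall's inequality bound $\mathbb E\|V^n-V\|_\infty^2$ by a constant times

$$
|v_0^n-v_0|^2+\|z^n-z\|_{L^2}^2+\mathbb E\int_0^T|(F^n-F)(t,V_t,z_t)|^2dt .
$$

This tends to zero by dominated convergence. The law of $Z$ is weakly continuous in $Z_0$. Hence $\mu\mapsto P_\mu$ is weakly continuous. The same estimate shows that the law of $Y^x$ is weakly continuous in $\mu$.

**Convergence of the data.** The empirical law of the complete trajectories converges to $P_\mu$ almost surely. For each trajectory, the worst interpolation error over grids of mesh at most $\Delta$ tends to zero with $\Delta$, because $V$ is continuous and $Z$ is càdlàg. Apply the strong law to this error, truncated at one, and then let $\Delta\to0$. This gives $\widehat P_n\to P_\mu$ almost surely. Since $\mu\in\mathcal C$, the definition of $\widehat\mu_n$ gives $P_{\widehat\mu_n}\to P_\mu$.

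**Identification of the limit.** By compactness, every subsequence of $\widehat\mu_n$ has a further subsequence converging to some $\mu'\in\mathcal C$. By continuity, $P_{\mu'}=P_\mu$.

The limit $\mu'$ is not known to satisfy (R) or (C), but Corollary 4 and Theorem 5 require these conditions only of the true system. Under (R), the two systems give every $Y^x$ the same law. Under (C), we get $\mu'=\mu$. Both claims follow. ∎
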